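\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\Dyes}{\mathcal{D}_{\mathtt{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathtt{no}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Threshold for Sample-Based Testing of\\ Real-Valued $k$-Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

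\begin{document}
\maketitle

\begin{abstract}
We study $k$-monotonicity testing of functions $f\colon\cube\to\RR$ from uniform samples. Black (RANDOM 2024) showed that once the range is large, learning, testing, and testing with one-sided error all cost $2^{\Theta(d)}$ samples. We ask what the exponent is, and whether it depends on $k$. For every fixed $k\ge2$, it is $1$ for learning and $k/(k+1)$ for testing with one-sided error. With two-sided error it depends on the distance parameter $\eps$. The sample complexity is $2^{d/2+o(d)}$ when $\eps\gg(\log d)/\sqrt d$, and $2^{kd/(k+1)+o(d)}$ when $1/d\le\eps\ll(\log d)/\sqrt d$. Above this threshold, $k$-monotonicity can therefore be tested at essentially the birthday bound, with exponentially fewer samples than it takes to see a violation.

We also determine the second-order term. For $k\ge3$, including growing $k$, the sample complexity for $\eps\gg(k\log d)/\sqrt d$ is $2^{d/2}\cdot\exp(\widetilde\Theta(\frac k\eps\sqrt d))$, which is the birthday bound times the bound for Boolean functions. For $k=2$ the second factor disappears and the answer is $\Theta(\sqrt{2^d/\eps})$.
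\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A real-valued function on a partial order is \emph{$k$-monotone} if no chain of $k+1$ points carries values that go strictly down, strictly up, strictly down, and so on. The $1$-monotone functions are the monotone ones, and the $2$-monotone functions are those that are unimodal on every chain. A \emph{sample-based tester} \cite{GGR98} sees a function only at independent uniform points, and must decide whether it has a given property or is far from having it.

Black \cite{Bla24} determined how the cost of this task for $k$-monotonicity on $\cube$ grows with the size $r$ of the range. Testing and learning both take $\exp(\widetilde\Theta(\frac{rk}{\eps}\sqrt d))$ samples until this quantity reaches $2^{\Theta(d)}$, and testing with one-sided error takes $2^{\Theta(d)}$ samples from the start. For $r\ge\sqrt d$, and in particular for real-valued functions, these bounds say only that each problem costs some power of the domain size. They do not show whether $k$, $\eps$, or the type of error affects that power.

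For $k=1$ a violation is a pair of points, and the birthday paradox produces one within $O(\sqrt{2^d/\eps})$ samples \cite{FLNRRS02}. For larger $k$ a violation has $k+1$ points, whereas a sample of size $2^{0.66d}$ is unlikely to contain even a three-point chain in the middle levels of the cube. Learning does not help, since it needs $\Omega(2^d)$ samples.\footnote{The function $2|x|+b(x)$ is monotone for every $b\colon\cube\to\{0,1\}$.} So we ask:
\begin{center}
\emph{Can real-valued $k$-monotonicity still be tested at the birthday bound?}
\end{center}
We show that it can when $\eps$ is above $(k\log d)/\sqrt d$, and that this threshold is correct, logarithm included. Below it, for fixed $k$, no tester has a better exponent than the one that waits for a violation.

\subsection{Results}

Throughout, $\mu$ is the uniform distribution on $\cube$ and $d$ is sufficiently large. A function is \emph{$\eps$-far} from $k$-monotone if it differs from each $k$-monotone function on at least $\eps2^d$ points.
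\begin{itemize}
\item $S_k(d,\eps)$ is the least number of independent examples $(x,f(x))$, $x\sim\mu$, with which an algorithm can accept every $k$-monotone $f\colon\cube\to\RR$ and reject every $\eps$-far one, each with probability at least $2/3$.
\item $S_k^1(d,\eps)$ is the same quantity for \emph{one-sided error}, where $k$-monotone functions must always be accepted.
\end{itemize}
In the statements below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

\subsubsection{The Exponent}

\begin{theorem}[Threshold]\label{thm:main}
Fix $k\ge2$ and let $1/d\le\eps=\eps(d)\le c$. Then
\[
S_k(d,\eps)=\begin{cases}
2^{d/2+o(d)}&\text{if }\eps=\omega\big((\log d)/\sqrt d\big),\\[2pt]
2^{kd/(k+1)+o(d)}&\text{if }\eps=o\big((\log d)/\sqrt d\big).
\end{cases}
\]
\end{theorem}

The only earlier bounds we know for $k\ge2$ are $2^{\Omega(d)}$ and $O(d2^d)$, from \cite{Bla24}. The two main ingredients of Theorem~\ref{thm:main} are the following results, proved in Sections~\ref{sec:LB} and~\ref{sec:UB}.

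\begin{theorem}[Lower Bound Below the Threshold]\label{thm:LB}
For every $\delta>0$ there is $c_\delta>0$ such that, for each fixed $k\ge2$, all sufficiently large $d$, and all $\eps\le c_\delta(\log d)/\sqrt d$,
\[
S_k(d,\eps)\ge2^{(\frac k{k+1}-\delta)d}.
\]
\end{theorem}

\begin{theorem}[Upper Bound Above the Threshold]\label{thm:UB}
Let $k\ge1$ and $\eps\in(0,1)$ satisfy $\lambda:=\frac{\eps\sqrt d}{k\log d}\ge C$. Then
\[
S_k(d,\eps)\le2^{d/2+O(d\log\lambda/\lambda)}.
\]
\end{theorem}

The remaining two inequalities in Theorem~\ref{thm:main} come from a birthday lower bound (Corollary~\ref{cor:birthday}) and from the next theorem. It replaces the one-sided bounds $\Omega((4/3)^{d/2})$ and $O(d2^d)$ of \cite{Bla24} by the exact exponent, and is proved in Section~\ref{sec:one}.

\begin{theorem}[One-Sided Error]\label{thm:one}
For fixed $k\ge1$ and $1/d\le\eps\le c$, we have $S^1_k(d,\eps)=2^{kd/(k+1)+o(d)}$. The lower bound holds for Boolean functions.
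\end{theorem}

For constant $\eps$ and $k\ge2$, then, two-sided testing, one-sided testing, and learning have three different exponents: $\frac12$, $\frac k{k+1}$, and $1$.

The logarithm in Theorem~\ref{thm:main} is an effect of the large range. Boolean functions can be learned and tested with $2^{o(d)}$ samples as soon as $\eps=\omega(k/\sqrt d)$, by the low-degree algorithm \cite{BCOST15}. For fixed $k$ and $\eps=o(1/\sqrt d)$ they need $\Omega(2^{kd/(k+1)})$ samples (Proposition~\ref{prop:bool}). Thus the Boolean threshold is $1/\sqrt d$.

\subsubsection{The Second-Order Term}

The excess over $d/2$ in Theorem~\ref{thm:UB} is $\widetilde O(\frac k\eps\sqrt d)$, where the tilde hides powers of $\log d$. For $k\ge3$ an excess of this order is necessary.

\begin{theorem}[Second-Order Lower Bound]\label{thm:second}
For $3\le k\le c\sqrt d$ and $\eps\le c$,
\[
S_k(d,\eps)\ge2^{d/2}\cdot\exp\left(\Omega\left(\min\left\{\frac k\eps\sqrt d\,\log\frac k\eps,\ d\right\}\right)\right).
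\]
\end{theorem}

The minimum is $\Omega(d)$ whenever $\lambda$ is bounded, so this also locates the threshold for growing $k$.

\begin{corollary}[Threshold for Growing $k$]
Let $3\le k(d)\le c\sqrt d$ and $\eps(d)\le c$. Then $S_k(d,\eps)=2^{d/2+o(d)}$ if and only if $\eps=\omega((k\log d)/\sqrt d)$.
\end{corollary}

Theorem~\ref{thm:second} fails for $k=2$. In Section~\ref{sec:two} we show that above the threshold, unimodality costs only a constant factor more than monotonicity.

\begin{theorem}[Unimodal Functions]\label{thm:two}
For $C(\log d)/\sqrt d\le\eps\le c$, we have $S_2(d,\eps)=\Theta(\sqrt{2^d/\eps})$.
\end{theorem}

\subsection{Proof Overviews}

\subsubsection{The Lower Bounds}

We cut the middle of the cube into small \emph{gadgets}, each spanning two levels and $m$ coordinates. Our functions increase from one gadget to the next. Within a gadget they follow a lexicographic order with a sign on each coordinate, masked so that $k$ sample points reveal at most $k-1$ signs. One negative sign spoils a constant fraction of a gadget. However, a few signs cannot distinguish ``many gadgets have one negative sign'' from ``about a $1/m$ fraction of the gadgets have many''.

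It remains to arrange these rare gadgets so that a chain meets at most $t\approx k/2$ of them. We color the gadgets from a large palette so that colors do not repeat along chains, and in the yes case we allow negative signs in only $t$ colors. The coloring is symmetric in the palette. As a result, the probability of each observation on $k$ points is a symmetric polynomial of degree $t$ in the weights given to the colors. In the no case we give weight to every color while preserving the first $t$ power sums.

The coloring must also be local, so that distant sample points are independent. We build it from Talagrand-style random terms. In the proof of Theorem~\ref{thm:LB}, coloring $H$ levels takes $2^{O(H)}$ colors, and the signs can compensate for $d^{\Omega(1)}$ colors. This allows $H\approx\log d$ levels, whose measure is about $(\log d)/\sqrt d$.

\subsubsection{The Upper Bounds}

A function is $k$-monotone exactly when nested up-sets cut the cube into $k$ pieces on which it alternately increases and decreases. Given the pieces, we could check each one with the random edges that a birthday-size sample contains. We would like to guess the pieces from a short list of approximations. The difficulty is that a far function may violate only an $\eps/d$ fraction of the edges, so we need accuracy about $1/d$, where up-sets have no short list of approximations.

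We get around this by leaving an $\eps/4$ fraction of the cube unassigned. Using a one-sided noise operator, we show that the error on the remainder can be reduced to $\eta$ with polynomials of degree $O(\frac k\eps\sqrt d\log\frac1\eta)$. For $\eta=1/\poly(d)$ this degree is $o(d)$ precisely above the threshold. For $k=2$, the same polynomials let us select one candidate from the list before looking at any edges.

\subsection{Discussion and Open Questions}

Our results concern samples only, and our testers search through very large lists. Theorems~\ref{thm:UB} and~\ref{thm:second} differ by a factor of $O(\log^2d)$ in the second-order term. Our hard distributions use a range of size $2^{O(d^2)}$, and we do not know how the threshold moves from $1/\sqrt d$ to $(\log d)/\sqrt d$ as the range grows. We also leave open the critical window.

\begin{question}
For fixed $k\ge2$ and $a>0$, what is the exponent of $S_k(d,a(\log d)/\sqrt d)$?
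\end{question}

\subsection{Related Work}

\paragraph{Monotonicity from samples:} The $O(\sqrt{2^d/\eps})$ bound is due to \cite{GGLRS00} for Boolean functions and to \cite{FLNRRS02} in general. Our one-sided upper bound is the same argument with $(k+1)$-tuples; see \cite{GR16} for a general result of this kind. The Boolean two-sided upper bounds come from learning \cite{BT96,BCOST15}, and \cite{Bla24} showed that they are nearly tight. A distribution-robust version appears in \cite{CFHS26}.

\paragraph{$k$-Monotonicity with queries:} This problem was introduced for Boolean functions in \cite{CGGKW19}, which contains the Boolean case of Lemma~\ref{lem:pieces}(b). For non-adaptive one-sided testers, the query complexity jumps between $k=1$ and $k=2$ \cite{GKW19}. In our setting, above the threshold, the jump is between $k=2$ and $k=3$.

\paragraph{Lower bound techniques:} Random terms originate with Talagrand \cite{Tal96}. They were brought into monotonicity testing in \cite{BB16}, and stacked in layers in \cite{Bla24}. Masking digits with offsets indexed by prefixes follows Belovs \cite{Bel18}. Moment matching is a standard tool in distribution testing \cite{RRSS09}.

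\paragraph{Upper bound techniques:} We use the optimal analysis of the edge tester by Chakrabarty and Seshadhri \cite{CS13}. The one-sided noise operator and its singular values are known; see \cite{ABGM14,Lif20}. Trading errors for abstentions is the theme of reliable learning \cite{KKM12}. The dyadic decomposition in Lemma~\ref{lem:estimate} is the classical way to bound triangular truncation \cite{KP70}.

\section{Preliminaries on Real-Valued $k$-Monotonicity}

We write $[n]=\{1,\dots,n\}$, and $|x|$ for Hamming weight. A \emph{descent} of $f$ is a pair $x\prec y$ with $f(x)>f(y)$. A set $A$ is \emph{convex} if $x\preceq y\preceq z$ and $x,z\in A$ imply $y\in A$.

\begin{definition}
A chain $x_1\prec\dots\prec x_j$ is \emph{alternating} if $f(x_i)>f(x_{i+1})$ for odd $i$ and $f(x_i)<f(x_{i+1})$ for even $i$. The function $f$ is \emph{$k$-monotone} if every alternating chain has at most $k$ points. A \emph{piece map} for $f$ is a monotone map $\varphi$ from its domain to $[k]$ such that $f$ is non-decreasing on $\varphi^{-1}(j)$ for odd $j$ and non-increasing on $\varphi^{-1}(j)$ for even $j$.
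\end{definition}

\begin{lemma}\label{lem:pieces}
Let $\emptyset\neq X\subseteq\cube$ and $f\colon X\to\RR$. (a) $f$ is $k$-monotone if and only if it has a piece map. (b) If so, $f$ extends to a $k$-monotone function on $\cube$ with the same image.
\end{lemma}

\begin{proof}
Given a piece map, induction shows $\varphi(x_i)\ge i$ along any alternating chain, since the $i$th step cannot stay within piece $i$. Conversely, let $\varphi(x)$ be the largest number of points in an alternating chain ending at $x$, and let $y\succ x$. If the step from $x$ to $y$ goes in the direction forbidden in piece $\varphi(x)$, then $y$ extends that chain and $\varphi(y)>\varphi(x)$. Otherwise $y$ can replace $x$ in the chain, and $\varphi(y)\ge\varphi(x)$. So $\varphi$ is a piece map.

For (b), extend $\varphi$ to $x$ by its maximum over the points of $X$ below $x$, or by $1$ if there are none. If $\varphi(x)$ is odd, let $f(x)$ be the maximum of $f$ over the points of $X$ below $x$ in the same piece, or $\min f$ if there are none. If $\varphi(x)$ is even, use the minimum over these points. The extended $\varphi$ is a piece map for the extended $f$.
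\end{proof}

\begin{theorem}[\cite{CS13}, Theorem 1.1 and Section 2.1]\label{thm:CS}
If $b$ edges of the hypercube are descents of $f\colon\cube\to\RR$, then $f$ can be made monotone by changing at most $2b$ values.
\end{theorem}

We use three standard facts about $\{0,1\}^n$. An antichain has at most $2^n/\sqrt n$ points. A level within $4\sqrt n$ of the middle has $\Omega(2^n/\sqrt n)$ points. An up-set has at most $\sqrt n\,2^n$ boundary edges, so a monotone map to $[k]$ is non-constant on at most $k\sqrt n\,2^n$ edges.

A \emph{$\rho$-sample} contains each labeled point independently with probability $\rho\le1/2$. It can be generated from a Poisson number of examples with mean at most $2\rho2^d$. Stopping after $200\rho2^d$ examples adds at most $1/100$ to the failure probability.

\section{Lower Bounds for Two-Sided Testers}\label{sec:LB}

This section proves Theorems~\ref{thm:LB} and~\ref{thm:second}. In each case we give a distribution on $k$-monotone functions and a distribution on functions that are far with probability at least $0.8$. A tester accepts the first with probability at least $2/3$ and the second with probability below $1/2$. It therefore suffices to show that the labeled samples are within total variation distance $1/6$.

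\paragraph{Gadgets.} Take integers $16\le m\le d/10$ and $1\le W\le\sqrt d$, and let $n=d-m$. Write $x=(z,y)$, with \emph{prefix} $z\in\{0,1\}^n$ and \emph{suffix} $y\in\{0,1\}^m$. For $h\in[W]$, \emph{block} $h$ consists of the levels $\ell_h=\lfloor d/2\rfloor+2h$ and $\ell_h+1$. The union of the blocks is the \emph{slab}. The \emph{gadget} $g=(h,z)$ is the set of points of block $h$ with prefix $z$. Its \emph{size} is the number $\binom m{\ell_h-|z|}$ of its points in level $\ell_h$.

A gadget is \emph{typical} if $|\ell_h-|z|-m/2|\le\sqrt m$. In that case $|z|$ is within $3\sqrt d$ of $n/2$. Summing over $h$ and over the suffixes of weight $m/2\pm\sqrt m$, the typical gadgets have total size
\[
N=\Theta(W2^d/\sqrt d).
\]

\paragraph{The functions.} A function is specified by a set of \emph{dead} points in the slab (the other slab points are \emph{live}), a \emph{top value} $\pm\infty$, and a sign $\sigma_{g,i}\in\{\pm1\}$ for each gadget $g$ and $i\in[m]$. Independently of these, draw independent uniform offsets $U_{g,u}\in[8^d]$ for all gadgets $g$ and bit strings $u$ of length less than $m$. For a live point $(z,y)$ in $g=(h,z)$, set
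\[
f(z,y)=(h,z,v_1,\dots,v_m),\qquad v_i=U_{g,\,y_1\cdots y_{i-1}}+\sigma_{g,i}\,y_i ,
\]
where tuples are ordered lexicographically. Dead points and points below the slab get $-\infty$. Points above the slab get the top value. We fix an order-preserving embedding of this finite range into $\RR$. The next fact is immediate from the definition.

\begin{fact}\label{fact:descent}
Let $x\prec x'$ be live. If they lie in one gadget $g$ and $\sigma_{g,i}=-1$ at the first suffix coordinate $i$ where they differ, then $f(x)>f(x')$. Otherwise $f(x)<f(x')$.
\end{fact}

Given sample points, the sign $\sigma_{g,i}$ is \emph{exposed} if two live sample points of $g$ first differ at suffix coordinate $i$. A gadget with $a\ge1$ sample points has at most $a-1$ exposed signs. The \emph{view} of the sample records which of its points are dead, together with the exposed signs.

\begin{claim}\label{clm:mask}
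Fix $s\le2^d$ sample points and a top value. If two distributions over dead sets and signs give the same distribution of views, then the resulting labels are within total variation distance $o(1)$.
\end{claim}

\begin{proof}
Fix the dead set and the signs. If $\sigma_{g,i}$ is not exposed, then all live sample points of $g$ whose suffix starts with a given $u\in\{0,1\}^{i-1}$ share $y_i$, and hence share $v_i$. Resetting $\sigma_{g,i}$ to $+1$ shifts this uniform digit by at most $2$, and $U_{g,u}$ appears in no other digit. So resetting all unexposed signs moves the distribution of the labels by at most $2sm/8^d$. After that, the distribution depends only on the view.
\end{proof}

The next claim, proved in Section~\ref{sec:far}, says that one negative sign per gadget is enough to make $f$ far from $k$-monotone.

\begin{claim}\label{clm:far}
There are absolute constants $C_1\ge16$ and $c_1\in(0,1)$ with the following property. Let $W\ge C_1k$ and $m\ge C_1k^2$. Let $\mathcal G$ be a fixed set of typical gadgets, of total size at least $N/4$, containing no dead points. Suppose that the signs in $\mathcal G$ are independently negative with probability $1/m$. Then $f$ is $(c_1W/\sqrt d)$-far from $k$-monotone with probability at least $0.9$.
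\end{claim}

\begin{corollary}\label{cor:birthday}
For fixed $k$ and $C_1k/\sqrt d\le\eps\le c_1/2$, we have $S_k(d,\eps)=\Omega(\sqrt{2^d/\eps})$.
\end{corollary}

\begin{proof}
Take $m=\lceil C_1k^2\rceil$, $W=\lceil\eps\sqrt d/c_1\rceil$, no dead points, and top value $+\infty$. All-positive signs give a monotone function, and the signs of Claim~\ref{clm:far} give a far one. The views agree unless two sample points share a gadget, which has probability $O(s^2\eps2^{m-d})$.
\end{proof}

\subsection{Constructing $\Dyes$ and $\Dno$}

Fix a constant integer $q\ge2$, the number of points to be fooled, and let $t=\lceil q/2\rceil-1$. Let $W=GH$, and divide the slab into $G$ \emph{stripes} of $H$ consecutive blocks. When $q$ is even we require $G=1$. Let $j_0=\lceil n/2-3\sqrt d\rceil$, choose an integer \emph{width} $w$ with $\sqrt d\le w<j_0$, and put
\[
L=\frac{j_0}{j_0-w},\qquad M=\lceil10^5HL^{3H}\rceil,\qquad
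\alpha=\begin{cases}1/10&q\text{ odd},\\1/M&q\text{ even}.\end{cases}
\]
We assume, for a sufficiently large constant $K_q$ depending only on $q$, that
\begin{equation}\label{eq:cond}
M>t\qquad\text{and}\qquad m\ge K_qM/\alpha .
\end{equation}

\paragraph{Cells.} Divide the integers from $j_0$ upward into \emph{bands} of $H$ consecutive integers. Each band $b$ gets a set $T_b$ of \emph{terms}, which are points of $\{0,1\}^n$ of weight $w$. Suppose $g=(h,z)$ is typical, $|z|\in b$, and $z$ lies above some term of $T_b$. Then the \emph{cell} of $g$ is $c(g)=(h,b,a)$, where $a$ is the first such term in a fixed order. Other gadgets have no cell.

For $x$ in the slab, let $\Lambda(x)$ be the set of cells $c(g')$, over all gadgets $g'$ that contain a point below $x$ and lie in an earlier block of the same stripe. Let $\Lambda(g)=\bigcup_{x\in g}\Lambda(x)$. Note that $c(g)\notin\Lambda(g)$.

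\begin{claim}\label{clm:terms}
The terms can be chosen so that the size-weighted average of $\one[g\text{ has no cell}]+2|\Lambda(g)|/M$ over typical gadgets $g$ is at most $10^{-3}$.
\end{claim}

\begin{proof}
For a band with least element $j$, include each possible term independently with probability $\min\{1,10/\binom jw\}$. A typical $g=(h,z)$ then has no cell with probability at most $e^{-10}$. For a cell $(h',b,a)\in\Lambda(g)$, there are at most $H$ choices of $h'$, the band $b$ is one of at most three that meet $(|z|-2H,|z|]$, and $a\preceq z$. The least element $j$ of such a band satisfies $j\ge j_0$ and $|z|-3H\le j\le|z|$. So the expected number of its terms below $z$ is at most
\[
10\binom{|z|}w\Big/\binom jw=10\prod_{i=j+1}^{|z|}\frac i{i-w}\le10L^{3H}.
\]
Hence $\EE|\Lambda(g)|\le30HL^{3H}$, and the expected average is at most $e^{-10}+6\cdot10^{-4}<10^{-3}$.
\end{proof}

Fix such terms from now on.

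\paragraph{Colors.} Give each cell $c$ an independent uniform color $\mathrm{col}(c)\in[M]$. A gadget $g$ is \emph{enabled} if it has a cell, $|\Lambda(g)|\le M$, and no cell of $\Lambda(g)$ has the color of $c(g)$.

The two distributions weight the colors by vectors in $[0,\alpha]^M$:
\[
\theta^{\mathtt{yes}}=\alpha\cdot(a_1,\dots,a_t,0,\dots,0),\qquad
\theta^{\mathtt{no}}=\alpha\cdot\Big(a'_1,\dots,a'_t,\frac\gamma M,\dots,\frac\gamma M\Big).
\]
Here $a_j=j/(t+1)$, $\gamma\in(0,1)$ depends only on $q$, and the $a_j'\in[\gamma,1]$ are chosen so that the two vectors have the same first $t$ power sums. For $t=0$ there is nothing to choose. For $t\ge1$, the map from $\RR^t$ to the first $t$ power sums has a nonsingular (scaled Vandermonde) Jacobian at $(a_1,\dots,a_t)$. We need to move its $i$th output by $(M-t)(\gamma/M)^i\le\gamma$, which the inverse function theorem permits for small $\gamma$. By Newton's identities,
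\begin{equation}\label{eq:sym}
p(\theta^{\mathtt{yes}})=p(\theta^{\mathtt{no}})\quad\text{for every symmetric polynomial $p$ of degree at most $t$.}
\end{equation}

\paragraph{States.} Given the colors, each cell independently receives a \emph{type}, ordinary or terminal, and a \emph{rate} in $[0,1]$. For a cell whose color has weight $\theta$, the joint distribution is given by the following measures on the rate. Here $\Leb$ is Lebesgue measure on $[0,1]$ and $\delta_v$ is the unit mass at $v$.
\begin{center}
\begin{tabular}{c|c|c}
&ordinary&terminal\\\hline
$q$ odd&$(1-\theta)\delta_0+\theta\,\Leb$&$0$\\
$q$ even&$(1-\alpha-\theta)\delta_0+\theta\,\Leb$&$\theta\delta_0+(\alpha-\theta)\Leb$
\end{tabular}
\end{center}
The marginal distribution of the type does not depend on $\theta$. For even $q$, neither does that of the rate.

The distribution $\Dyes$ uses this table with the weights $\theta^{\mathtt{yes}}$. The distribution $\Dno$ uses $\theta^{\mathtt{no}}$, and also adds to the ordinary column the signed measure
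\begin{equation}\label{eq:signed}
\tfrac12\big(\delta_{1/m}-\delta_0-P\cdot\Leb\big).
\end{equation}
Here $P$ is the polynomial of degree at most $q$ with $\int_0^1P=0$ and $\int_0^1P(v)v^i\,dv=m^{-i}$ for $i\in[q]$. Thus the moments of \eqref{eq:signed} of orders $0,\dots,q$ vanish. Since $P$ depends linearly on its moments, $|P|=O_q(1/m)$ on $[0,1]$. Every entry of $\theta^{\mathtt{no}}$ is at least $\alpha\gamma/M$, so by \eqref{eq:cond} we still have a probability distribution. Under it, each cell has rate exactly $1/m$ with probability $1/2$.

\paragraph{From states to functions.} In both distributions, each sign of an enabled gadget is independently negative with probability equal to the rate of its cell. All other signs are positive. A point $x$ is dead if $\Lambda(x)$ contains a terminal cell, so the dead points form an up-set within the slab. The top value is $+\infty$ for odd $q$ and $-\infty$ for even $q$.

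The three lemmas below give the properties we need.

\begin{lemma}\label{lem:yes}
A function drawn from $\Dyes$ is $(2Gt+1)$-monotone if $q$ is odd, and $q$-monotone if $q$ is even.
\end{lemma}

\begin{proof}
We first show that a chain within one stripe cannot contain $t+1$ disjoint descents between live points of gadgets with ordinary cells. By Fact~\ref{fact:descent}, each such descent lies in an enabled gadget whose cell has positive rate, and therefore a color in $[t]$. A chain has at most two points per block, so the descents lie in distinct blocks. For any two of the gadgets, the cell of the earlier one belongs to $\Lambda$ of the later one. The $t+1$ colors are then distinct, which is impossible.

Let $q$ be odd. There are no dead points or terminal cells, and all descents lie in the slab. An alternating chain of $2Gt+2$ points has $Gt+1$ disjoint descents, and so has $t+1$ in one stripe.

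Let $q$ be even, and let $x_1\prec\dots\prec x_{q+1}$ be alternating. Both $f(x_1)$ and $f(x_{q+1})$ exceed $-\infty$, so both ends are live, and hence so is every $x_i$. The chain has $q/2=t+1$ disjoint descents, all in blocks before that of $x_{q+1}$. Their cells are ordinary, because $x_{q+1}$ is live. In both cases we contradict the first paragraph.
\end{proof}

\begin{lemma}\label{lem:no}
If $W\ge C_1k$ and $m\ge C_1k^2$, then $f\sim\Dno$ is $(c_1W/\sqrt d)$-far from $k$-monotone with probability at least $0.8$.
\end{lemma}

For the third lemma, let $\Lambda^+(g)$ be $\Lambda(g)$ together with $c(g)$, if that exists. The \emph{dependency graph} of a sample has a vertex for each draw that falls in the slab. Two vertices are adjacent if their gadgets are equal or have intersecting sets $\Lambda^+$. When $q$ is odd, we keep only the vertices whose gadget $g$ contains at least two draws, has a cell, and satisfies $|\Lambda(g)|\le M$.

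\begin{lemma}\label{lem:same}
Fix $s\le2^d$ sample points. If each component of their dependency graph has at most $q$ vertices, then their labels under $\Dyes$ and $\Dno$ are within total variation distance $o(1)$.
\end{lemma}

\subsection{Small Components Reveal Nothing: Proof of Lemma~\ref{lem:same}}

\begin{proof}
By Claim~\ref{clm:mask} it suffices to compare views. For odd $q$ there are no dead points, and the discarded vertices expose only signs that are always positive. The view of a component is determined by the colors and states of the cells in its sets $\Lambda^+$ and by the coins for the signs of its own gadgets. Different components are therefore independent, and we may consider a single one.

Fix a pattern of dead points in the component, and a set $\Sigma$ of signs exposed under that pattern. Let $p$ be the probability that the pattern occurs and all signs in $\Sigma$ are negative. By inclusion--exclusion, these probabilities determine the distribution of the view. We may assume that every gadget involved in $\Sigma$ has a cell, as otherwise $p=0$. Let $c^{(1)},\dots,c^{(a)}$ be the distinct cells of these gadgets, and let $n_i\le q$ be the number of signs of $\Sigma$ that belong to $c^{(i)}$. Each such gadget contains two sample points, so $a\le\lfloor q/2\rfloor$. Given the colors, the probability in question is
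\[
\one[\text{the gadgets of $\Sigma$ are enabled}]\cdot
\EE\Big[\one[\text{the pattern occurs}]\prod_{i=1}^a\mathrm{rate}(c^{(i)})^{n_i}\Big].
\]
The pattern depends only on the types, so the signed measure \eqref{eq:signed} contributes nothing to the expectation. The table of states is affine in $\theta$, and the distribution of a type does not involve $\theta$. Hence the expectation equals
\[
Q\big(\theta_{\mathrm{col}(c^{(1)})},\dots,\theta_{\mathrm{col}(c^{(a)})}\big)
\]
for a fixed polynomial $Q$ that is affine in each argument. Averaging over the colors, $p$ is a polynomial of degree at most $a$ in the weight vector. It is symmetric, because permuting the palette changes neither the distribution of the coloring nor the set of enabled gadgets. If $a\le t$, then \eqref{eq:sym} finishes the proof.

Otherwise $q$ is even and $a=q/2=t+1$. The component then consists of $a$ gadgets with two sample points each. Say that $c^{(a)}$ belongs to one whose block is highest. This cell lies in no set $\Lambda(x)$ of the component, so its type does not affect the pattern. The distribution of its rate does not depend on $\theta$. Thus $Q$ does not depend on its last argument, $p$ has degree at most $t$, and \eqref{eq:sym} applies again.
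\end{proof}

\subsection{Distance to $k$-Monotonicity: Proofs of Claim~\ref{clm:far} and Lemma~\ref{lem:no}}\label{sec:far}

\begin{proof}[Proof of Claim~\ref{clm:far}]
For each gadget of $\mathcal G$ with exactly one negative sign $\sigma_{g,i}$, take all edges of that gadget in suffix direction $i$. These edges form a matching $\mathcal M$ of descents. A gadget has exactly one negative sign with probability at least $1/e$. Being typical, it then contributes at least a quarter of its size. The contributions are independent and at most $2^m=o(N)$, so Chebyshev's inequality gives $|\mathcal M|\ge N/50$ with probability $1-o(1)$.

Let $(x,x')$ be an edge of a typical gadget. For each of the at least $d/3$ prefix coordinates $j$ with $x_j=0$, call $(x+e_j,x'+e_j)$ a \emph{translate} of it, where $e_j$ is the unit vector. Let $\mathcal E$ be the set of all such translates. Their lower endpoints lie in $W$ levels, so $|\mathcal E|=O(mN)$. For $e\in\mathcal E$, let $Y_e$ be the number of edges of $\mathcal M$ that have $e$ as a translate. The candidates lie in distinct gadgets, so $Y_e$ is a sum of at most $d$ independent indicators of mean at most $1/m$. Thus $\EE Y_e^2\le2(d/m)^2$, and with probability at least $0.95$,
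\begin{equation}\label{eq:load}
\sum_{e\in\mathcal E}Y_e^2=O(Nd^2/m).
\end{equation}
Assume that both events hold. Let $f'$ be any $k$-monotone function, with piece map $\varphi$, and call an edge \emph{cut} if $\varphi$ differs at its ends. Put $\zeta=k/W+k/\sqrt m$, which is small when $C_1$ is large.

We first bound the number of cut edges of $\mathcal M$. The whole cube has at most $k\sqrt d\,2^d=O(\zeta dN)$ cut edges. The prefixes that occur in $\mathcal E$ occupy $O(W+\sqrt m)$ levels of $\{0,1\}^n$, and each prefix carries at most $k\sqrt m\,2^m$ cut suffix edges. So the number of cut edges in $\mathcal E$ is
\[
O\big((W+\sqrt m)\,k\sqrt m\,2^d/\sqrt d\big)=O(\zeta mN).
\]
If $(x,x')\in\mathcal M$ is cut, then for each admissible $j$ either $(x,x+e_j)$ or $(x+e_j,x'+e_j)$ is cut, since $\varphi(x)<\varphi(x')\le\varphi(x'+e_j)$. An edge of the first kind is charged at most once, and an edge $e$ of the second kind at most $Y_e$ times. By \eqref{eq:load} and Cauchy--Schwarz,
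\[
\frac d3\cdot\#\{\text{cut edges of }\mathcal M\}\le O(\zeta dN)+O\Big(\sqrt{\zeta mN\cdot Nd^2/m}\Big)=O(\sqrt\zeta\,dN).
\]
For large $C_1$, at most $N/200$ edges of $\mathcal M$ are cut.

Next consider the uncut edges of $\mathcal M$ on whose endpoints $f'=f$. They are descents, so they lie in even pieces. Their lower endpoints within one piece form an antichain: two comparable ones would lie in different blocks, so $f$ would increase between them. Hence there are at most $k2^d/\sqrt d=O(\zeta N)$ such edges, which is at most $N/200$ for large $C_1$. At least $N/100$ edges of $\mathcal M$ remain, and each has an endpoint where $f'\ne f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
A gadget $g$ with a cell fails to be enabled with probability at most $|\Lambda(g)|/M$. It contains a dead point with probability at most $|\Lambda(g)|/M$. By Claim~\ref{clm:terms} and Markov's inequality, with probability at least $0.99$ the enabled gadgets without dead points have total size at least $0.9N$.

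The cells independently have rate $1/m$ with probability $1/2$, and the gadgets of one cell have total size at most $2^{d-w}=o(N)$. So with probability $1-o(1)$, the gadgets whose cell has another rate have total size at most $0.6N$. Condition on colors and states for which both events hold, and apply Claim~\ref{clm:far} to the enabled gadgets with rate $1/m$ and no dead points.
\end{proof}

\subsection{Setting the Parameters: Proofs of Theorems~\ref{thm:LB} and~\ref{thm:second}}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Choose $\beta=\beta(\delta)\in(0,1/10]$ so that a Hamming ball of radius $4\beta d$ has at most $2^{\delta d}$ points. Take
\[
q=k,\quad G=1,\quad m=\lfloor\beta d\rfloor,\quad w=j_0-\lceil\beta d\rceil,\quad H=\left\lfloor\frac{\log d}{12\log(1/\beta)}\right\rfloor.
\]
Then $L\le1/\beta$ and $H\le M=O(d^{1/4}\log d)$. So \eqref{eq:cond} and the hypotheses of Lemma~\ref{lem:no} hold for large $d$. Functions from $\Dyes$ are $k$-monotone, and functions from $\Dno$ are $c_\delta(\log d)/\sqrt d$-far with probability at least $0.8$.

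If a cell with term $a$ belongs to $\Lambda^+((h,z))$, then $a\preceq z$ and $|z|\le n/2+3\sqrt d+2H$. So $z$ is within distance $\beta d+O(\sqrt d)$ of $a$. Adding the $m$ suffix coordinates, adjacent sample points are within distance $4\beta d$. A component with more than $k$ vertices contains a tree on $k+1$ vertices. For $s\le2^{(k/(k+1)-\delta)d}$, such a tree exists with probability
\[
O_k\big(s^{k+1}2^{-(1-\delta)dk}\big)=O_k(2^{-\delta d}).
\]
Lemma~\ref{lem:same} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $q=3$ and $G=\lfloor(k-1)/2\rfloor\ge k/4$, so that functions from $\Dyes$ are $k$-monotone. Let
\[
H=\left\lceil\max\Big\{4C_1,\frac{\eps\sqrt d}{c_1G}\Big\}\right\rceil,\quad R=\frac{\sqrt d}H,\quad
m=\left\lfloor\min\Big\{\frac d{400},\frac{d\ln R}{40H}\Big\}\right\rfloor,\quad w=4m .
\]
Then $W\ge C_1k$ and $c_1W/\sqrt d\ge\eps$. Also $W=O(c\sqrt d)$, so $W\le\sqrt d$ and $R=\Omega(k/c)$. Since $L\le1+3w/d$, we have $L^{3H}\le e^{36mH/d}\le R$, and so $M=O(\sqrt d)$. Finally, $m=\Omega(\min\{d,k\sqrt d/c\})$. For small $c$ and large $d$, this exceeds any prescribed multiple of $\sqrt d$ and of $k^2$. Hence \eqref{eq:cond} holds, and by Lemma~\ref{lem:no} functions from $\Dno$ are $\eps$-far with probability at least $0.8$.

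A component with at least four vertices contains distinct draws $x_1,\dots,x_4$ such that $x_2$ has the prefix of $x_1$, $x_4$ has the prefix of $x_3$, and the prefix of $x_3$ lies above one of at most $M+1$ terms determined by $x_1$. This has probability at most
\[
s^4\cdot2^{2(m-d)}\cdot(M+1)2^{-4m},
\]
which is $o(1)$ for $s\le2^{d/2+m/4}$. Lemma~\ref{lem:same} gives $S_k(d,\eps)\ge2^{d/2+m/4}$. If $H=\lceil4C_1\rceil$, then $m=\Omega(d)$. Otherwise $R=\Theta(k/\eps)$, and $m=\Omega(\min\{d,\frac k\eps\sqrt d\log\frac k\eps\})$.
\end{proof}

\section{Testing Near the Birthday Bound}\label{sec:UB}

This section proves Theorem~\ref{thm:UB}. Assume $\lambda\ge C$, and set
\[
\tau=\frac\eps{1000k\sqrt d},\qquad\eta=d^{-10},\qquad D=\left\lceil\frac{\ln(8/\eta)}\tau\right\rceil,\qquad B=\sum_{i\le D}\binom di .
\]
Then $k\le\sqrt d$, $\eps\ge1/\sqrt d$, $\tau\ge1/d$, and $D=O(d/\lambda)$. Hence $B=2^{O(d\log\lambda/\lambda)}$, which is at most $2^{d/100}$ when $C$ is large.

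\subsection{Approximating Up-Sets from Outside and Inside}

An \emph{upward perturbation} of $x$ turns each $0$ into a $1$ independently with probability $\tau$. Let $TF(x)$ be the expectation of $F$ at such a perturbation. Perturbing a uniform point gives the product measure $\mu'$ with bias $(1+\tau)/2$. By Pinsker's inequality, $|\mu'(A)-\mu(A)|\le\tau\sqrt d$ for every set $A$.

The functions
\[
\chi_S(x)=\prod_{i\in S}(2x_i-1)\qquad\text{and}\qquad\chi'_S(y)=\prod_{i\in S}\frac{2y_i-1-\tau}{\sqrt{1-\tau^2}}
\]
form orthonormal bases of $L^2(\mu)$ and $L^2(\mu')$. A computation in one coordinate gives $T\chi'_S=\xi^{|S|}\chi_S$, where $\xi=\sqrt{(1-\tau)/(1+\tau)}\le e^{-\tau}$. Let $T_D$ be $T$ followed by projection onto degree at most $D$. Then
\begin{equation}\label{eq:trunc}
\|T-T_D\|_{L^2(\mu')\to L^2(\mu)}\le e^{-\tau D}\le\eta/8 .
\end{equation}

\begin{lemma}\label{lem:container}
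There is a family $\mathcal U$ of at most $2(9/\eta)^B$ up-sets such that every up-set $U$ has $O,I\in\mathcal U$ with
\[
\mu(U\setminus O),\ \mu(I\setminus U)\le\eta\qquad\text{and}\qquad\mu(O\setminus U),\ \mu(U\setminus I)\le8\tau\sqrt d .
\]
\end{lemma}

\begin{proof}
The functions $T_D\one_U$ lie in the unit ball of a $B$-dimensional space. Choose a maximal family of up-sets $V$ whose functions $T_D\one_V$ are pairwise more than $\eta/4$ apart. By a volume argument it has at most $(9/\eta)^B$ members. By \eqref{eq:trunc}, each up-set $U$ has a member $V$ with $\|T\one_U-T\one_V\|_2\le\eta/2$. Let $O=\{T\one_V\ge1/2\}$, which is an up-set because $T$ preserves monotonicity.

On $U$ we have $T\one_U=1$. So $T\one_U$ and $T\one_V$ differ by more than $1/2$ on $U\setminus O$, which gives $\mu(U\setminus O)\le\eta^2$. At a point of $O\setminus U$, either they differ by at least $1/4$, or $T\one_U-\one_U\ge1/4$. The function $T\one_U-\one_U$ is non-negative with mean $\mu'(U)-\mu(U)\le\tau\sqrt d$. Hence $\mu(O\setminus U)\le4\eta^2+4\tau\sqrt d\le8\tau\sqrt d$.

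For an up-set $A$, let $A^*=\{x:\bar x\notin A\}$, where $\bar x$ is the bitwise complement. To obtain $I$, apply the above to $U^*$ and take $I=O^*$.
\end{proof}

\subsection{Templates}

\begin{definition}
A \emph{template} is a tuple $A=(A_1,\dots,A_k)$ of convex sets such that some monotone map $\psi\colon\cube\to[k]$ equals $j$ on $A_j$ for every $j$. Its \emph{coverage} is $\mu(\bigcup_jA_j)$. An edge inside $A_j$ is \emph{bad} for $f$ if $f$ strictly decreases along it and $j$ is odd, or strictly increases along it and $j$ is even. We write $b(A)$ for the number of bad edges.
\end{definition}

\begin{lemma}\label{lem:sound}
If $f$ is $\eps$-far from $k$-monotone, then every template of coverage at least $1-\eps/2$ has $b(A)\ge\eps2^d/4$.
\end{lemma}

\begin{proof}
Extend $(-1)^{j+1}f$ from $A_j$ to the cube, using a very small value on the rest of the down-closure of $A_j$ and a very large value elsewhere. By convexity, the only edges that are descents of this extension are the bad edges in $A_j$. By Theorem~\ref{thm:CS}, deleting at most $2b(A)$ points in total makes $f$ monotone in the required direction on every $A_j$. On the remaining points of $\bigcup_jA_j$, the map $\psi$ is a piece map. Lemma~\ref{lem:pieces} now gives $\eps\le\eps/2+2b(A)/2^d$.
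\end{proof}

\begin{lemma}\label{lem:complete}
There is a family $\cT$ of templates of coverage at least $1-\eps/4$, with $\log|\cT|\le\poly(d)B$, such that every monotone $\varphi\colon\cube\to[k]$ has some $A\in\cT$ with $\mu(A_j\setminus\varphi^{-1}(j))\le2\eta$ for all $j$. In each template of $\cT$, $A_1$ is a down-set and $A_k$ is an up-set.
\end{lemma}

\begin{proof}
For $2\le j\le k$, let $O_j,I_j$ be given by Lemma~\ref{lem:container} for $U_j=\{\varphi\ge j\}$, and let $I_1=\cube$. Define
\[
A_j=I_j\setminus\bigcup_{i>j}(I_i\cup O_i),\qquad\psi(x)=\max\{j:x\in I_j\}.
\]
Each $A_j$ is a difference of up-sets, so this is a template. A point of $A_j$ with $\varphi<j$ lies in $I_j\setminus U_j$, and one with $\varphi>j$ lies in $U_{j+1}\setminus O_{j+1}$. A point of $\varphi^{-1}(j)\setminus A_j$ lies in $U_j\setminus I_j$, or in $(I_i\cup O_i)\setminus U_i$ for some $i>j$. So the uncovered measure is at most $k(16\tau\sqrt d+\eta)\le\eps/4$. At most $|\mathcal U|^{2k}$ templates arise in this way.
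\end{proof}

\subsection{The Tester: Proof of Theorem~\ref{thm:UB}}

\begin{proof}
Let $\Delta=5\ln(200d|\cT|)$, $Z=100d\Delta$, and $\rho=\sqrt{Z/(\eps2^d)}$, which is at most $1/2$. The tester is as follows.
\begin{enumerate}
\item Draw a $\rho$-sample.
\item For each $A\in\cT$, let $X(A)$ be the number of bad edges with both endpoints in the sample.
\item Accept if and only if $X(A)\le Z/16$ for some $A\in\cT$.
\end{enumerate}
Edges in one direction are disjoint, so $X(A)$ is a sum of $d$ binomial variables, one per direction. By Bernstein's inequality, a binomial variable with mean $\nu$ is within $\nu/2+\Delta$ of $\nu$ except with probability $2e^{-\Delta/5}$. Thus, with probability at least $0.99$, every $A\in\cT$ satisfies
\[
\tfrac12\rho^2b(A)-Z/100\le X(A)\le\tfrac32\rho^2b(A)+Z/100 .
\]
Assume this holds. If $f$ is $\eps$-far, then Lemma~\ref{lem:sound} gives $X(A)\ge Z/8-Z/100$ for all $A$, and the tester rejects. If $f$ is $k$-monotone, apply Lemma~\ref{lem:complete} to a piece map $\varphi$. A bad edge in $A_j$ has an endpoint outside $\varphi^{-1}(j)$, so $b(A)\le2k\eta d2^d\le\eps2^d/100$. Then $X(A)\le Z/40$, and the tester accepts.

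The number of examples is $O(\rho2^d)=2^{d/2}\poly(d)\sqrt B$. Since $d/\lambda\ge\sqrt d$, this is $2^{d/2+O(d\log\lambda/\lambda)}$.
\end{proof}

\section{Unimodal Functions: Proof of Theorem~\ref{thm:two}}\label{sec:two}

The lower bound is Corollary~\ref{cor:birthday}. For the upper bound we keep the notation of Section~\ref{sec:UB}, with $k=2$. Let $x$ be uniform and let $y$ be an upward perturbation of $x$. For $A\in\cT$, define
\[
V_1(A)=\Pr[x,y\in A_1\text{ and }f(x)>f(y)].
\]
The reflection $x\mapsto\bar x$ preserves $2$-monotonicity and exchanges the roles of the two pieces. Define $V_2(A)$ in the same way as $V_1(A)$, from the reflections of $f$ and $A_2$. These quantities can be estimated without seeing any comparable pair.

\begin{lemma}\label{lem:estimate}
For any $f$, using $\poly(d)e^{2\sqrt d}B^3\le2^{d/2}$ examples, one can estimate $V_1(A)$ and $V_2(A)$ to within $\sqrt\eta$ for all $A\in\cT$ simultaneously, with probability at least $0.99$.
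\end{lemma}

\begin{proof}
By symmetry, consider $V_1$. Number the distinct values of $f$ in increasing order by $d$-bit strings. Let $X_u$ be the set of points of $A_1$ whose value has a number starting with $u$. Splitting according to the first bit where the numbers of $f(x)$ and $f(y)$ differ,
\[
V_1(A)=\sum_{i=0}^{d-1}\sum_{u\in\{0,1\}^i}\langle\one_{X_{u1}},T\one_{X_{u0}}\rangle_\mu .
\]
By \eqref{eq:trunc}, replacing $T$ with $T_D$ changes each inner sum by at most $\frac\eta8\sum_u\sqrt{\mu(X_{u1})\mu'(X_{u0})}\le\frac\eta8$. So $V_1(A)$ is within $d\eta/8$ of
\[
\EE_{(x,y)\sim\mu\times\mu}\big[K(x,y)\,\one[x,y\in A_1,\ f(x)>f(y)]\big],
\]
where
\[
K(x,y)=\frac{\mu'(y)}{\mu(y)}\sum_{|S|\le D}\xi^{|S|}\chi_S(x)\chi'_S(y).
\]
Since $|\xi^{|S|}\chi'_S|\le1$, we have $|K|\le(1+\tau)^dB\le e^{\sqrt d}B$. Average over independent pairs of examples, and apply Hoeffding's inequality with a union bound over $\cT$.
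\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $A\in\cT$, let $A_1^\circ=\{T\one_{A_1}\ge1/2\}$. This is a down-set contained in $A_1$, and
\[
\mu(A_1\setminus A_1^\circ)\le2\big(\mu(A_1)-\mu'(A_1)\big)\le2\tau\sqrt d .
\]
Define $A_2^\circ\subseteq A_2$ by reflection. Then $A^\circ$ is a template of coverage at least $1-\eps/2$. The tester is as follows.
\begin{enumerate}
\item Using Lemma~\ref{lem:estimate}, select $A\in\cT$ with both estimates at most $3\sqrt\eta$. Reject if there is none.
\item Draw a fresh $\rho$-sample with $\rho^2=100/(\eps2^d)$. Reject if it contains a bad edge of $A^\circ$, and accept otherwise.
\end{enumerate}
It uses $O(\sqrt{2^d/\eps})$ examples.

Suppose that $f$ is $\eps$-far and that step 2 is reached. By Lemma~\ref{lem:sound}, the number of sampled bad edges has mean $\nu\ge25$. Its variance is at most $\nu(1+2d\rho)\le2\nu$, so it is zero with probability at most $2/25$.

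Suppose that $f$ is $2$-monotone with piece map $\varphi$, and that the estimates are accurate. The upper end of any descent has $\varphi=2$. So by Cauchy--Schwarz, the template given by Lemma~\ref{lem:complete} satisfies
\[
V_1(A)\le\mu'(A_1\setminus\varphi^{-1}(1))\le\sqrt{2\eta(1+\tau^2)^d}\le2\sqrt\eta,
\]
and likewise for $V_2$. Step 1 therefore selects some $A$, and this $A$ has $V_1(A),V_2(A)\le4\sqrt\eta$.

Let $(x,x')$ be a bad edge in $A_1^\circ$. Then $\varphi(x')=2$, so $f(y)\le f(x')<f(x)$ for every $y\succeq x'$. An upward perturbation of $x$ lies above $x'$ with probability $\tau$. Conditioned on this, it is distributed as a perturbation of $x'$, and so lies in $A_1$ with probability at least $1/2$. Hence each such $x$ contributes at least $\tau2^{-d-1}$ to $V_1(A)$. It follows that $A_1^\circ$ has at most $8d\sqrt\eta\,2^d/\tau\le8d^{-3}2^d$ bad edges, and the same holds for $A_2^\circ$. Step 2 rejects with probability at most $\rho^2b(A^\circ)=o(1)$.
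\end{proof}

\section{One-Sided Error and Boolean Functions}\label{sec:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $f$ be $\eps$-far, and take a maximal family of disjoint alternating chains of $k+1$ points. The function is $k$-monotone outside their union, so by Lemma~\ref{lem:pieces}(b) there are at least $\eps2^d/(k+1)$ of them. A $\rho$-sample with $\rho^{k+1}=2(k+1)/(\eps2^d)$ contains one with probability at least $1-e^{-2}$. Rejecting exactly when the sample contains an alternating chain of $k+1$ points gives
\[
S^1_k(d,\eps)=O\big((2^{kd}/\eps)^{1/(k+1)}\big).
\]

For the lower bound, let $f(x)=|x|\bmod2$ on the levels within $\sqrt d$ of $d/2$. Let $f=0$ below these levels and $f=k\bmod2$ above them. A symmetric chain decomposition of the cube has $\Omega(2^d/\sqrt d)$ chains that cross all the middle levels. Each contains $\Omega(\sqrt d)$ disjoint triples of consecutive points with values $010$ or $101$. A $k$-monotone function is non-decreasing or non-increasing on all but $k-1$ of the triples in a chain, by Lemma~\ref{lem:pieces}(a). So $f$ is $\Omega(1)$-far.

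An alternating chain of $k+1$ points starts with value $1$ and ends with value $1-(k\bmod2)$, so it lies within the middle levels. There are at most $2^d(d+1)^{2k\sqrt d}$ such chains. By Lemma~\ref{lem:pieces}(b), a one-sided tester must accept unless its sample contains one of them. Therefore $s^{k+1}2^{-kd}(d+1)^{2k\sqrt d}\ge2/3$.
\end{proof}

\begin{proposition}\label{prop:bool}
For fixed $k$ and $\eps=o(1/\sqrt d)$, two-sided $k$-monotonicity testing of Boolean functions requires $\Omega(2^{kd/(k+1)})$ samples.
\end{proposition}

\begin{proof}
Write $x=(z,y)$ with $y\in\{0,1\}^k$, and let $j=\lfloor(d-k)/2\rfloor$. Set $f=0$ if $|z|<j$ and $f=k\bmod2$ if $|z|>j$. If $|z|=j$, set $f(z,y)=b_z(|y|)$, where the $b_z$ are independent random bit strings indexed by $0,\dots,k$. As in the previous proof, an alternating chain of $k+1$ points must have $|z|=j$ throughout. So one exists exactly when some $b_z$ equals $1010\cdots$.

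Draw each $b_z$ uniformly from one parity class. For the class that avoids $1010\cdots$, the function is $k$-monotone. For the other class, with probability $1-o(1)$ it has $\Omega_k(2^d/\sqrt d)$ disjoint alternating chains of $k+1$ points, and so is $\eps$-far. In both cases any $k$ bits of $b_z$ are uniform. The labels thus have the same distribution unless $k+1$ sample points share a prefix, which has probability at most $s^{k+1}2^{-(d-k)k}$.
\end{proof}

\begin{thebibliography}{FLNRRS02}
\bibitem[ABGM14]{ABGM14} D.~Ahlberg, E.~Broman, S.~Griffiths, and R.~Morris. Noise sensitivity in continuum percolation. \emph{Israel J. Math.}, 2014.
\bibitem[BB16]{BB16} A.~Belovs and E.~Blais. A polynomial lower bound for testing monotonicity. \emph{STOC}, 2016.
\bibitem[BCOST15]{BCOST15} E.~Blais, C.~Canonne, I.~Oliveira, R.~Servedio, and L.-Y.~Tan. Learning circuits with few negations. \emph{RANDOM}, 2015.
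\bibitem[Bel18]{Bel18} A.~Belovs. Adaptive lower bound for testing monotonicity on the line. \emph{RANDOM}, 2018.
\bibitem[Bla24]{Bla24} H.~Black. Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. \emph{RANDOM}, 2024. arXiv:2310.12375.
\bibitem[BT96]{BT96} N.~Bshouty and C.~Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM}, 1996.
\bibitem[CFHS26]{CFHS26} X.~Chen, R.~Ferreira Pinto Jr., N.~Harms, and R.~Servedio. Testable testing: distribution-robust property testing. arXiv:2611.27033, 2026.
\bibitem[CGGKW19]{CGGKW19} C.~Canonne, E.~Grigorescu, S.~Guo, A.~Kumar, and K.~Wimmer. Testing $k$-monotonicity: the rise and fall of Boolean functions. \emph{Theory of Computing}, 2019.
\bibitem[CS13]{CS13} D.~Chakrabarty and C.~Seshadhri. Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. \emph{STOC}, 2013. arXiv:1204.0849.
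\bibitem[FLNRRS02]{FLNRRS02} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky. Monotonicity testing over general poset domains. \emph{STOC}, 2002.
\bibitem[GGLRS00]{GGLRS00} O.~Goldreich, S.~Goldwasser, E.~Lehman, D.~Ron, and A.~Samorodnitsky. Testing monotonicity. \emph{Combinatorica}, 2000.
\bibitem[GGR98]{GGR98} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem[GKW19]{GKW19} E.~Grigorescu, A.~Kumar, and K.~Wimmer. Flipping out with many flips: hardness of testing $k$-monotonicity. \emph{SIAM J. Discrete Math.}, 2019.
\bibitem[GR16]{GR16} O.~Goldreich and D.~Ron. On sample-based testers. \emph{ACM Trans. Comput. Theory}, 2016.
\bibitem[KKM12]{KKM12} A.~Kalai, V.~Kanade, and Y.~Mansour. Reliable agnostic learning. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem[KP70]{KP70} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
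\bibitem[Lif20]{Lif20} N.~Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. \emph{Discrete Analysis}, 2020.
\bibitem[RRSS09]{RRSS09} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 2009.
\bibitem[Tal96]{Tal96} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 1996.
\end{thebibliography}

\end{document}
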